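# The Value of Choosing Contexts in Kernelized Offline Contextual Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an offline contextual dueling bandit the agent chooses the contexts at which comparisons are made, and must return a policy that is $\epsilon$-optimal at every context. We ask how many comparisons this choice saves over uniformly sampled contexts. With a Matérn kernel, worst-case rates show no polynomial saving. We determine the sample complexity of each individual reward, up to logarithms, under both protocols, and evaluate it for almost every smooth reward. The saving is a power of $1/\epsilon$, and its exponent is set by the most degenerate optimal action in the context space. We find the exponent exactly for up to six context dimensions, and in every context dimension when actions are scalar. For Matérn smoothness $\nu\ge3$ it is $(2-1/k)/\nu$, where $k\ge1$ is the order of the worst singularity of the optimal policy.

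## 1. Introduction

Preference labels are expensive, and whoever collects them can often decide which prompts to show. Mehta et al. (2023) formalized this as the offline contextual dueling bandit. Their experiments compare three designs: choosing contexts and actions, choosing only actions, and choosing nothing. They fit a Matérn model to much smoother random rewards and find that choosing contexts works best.

Worst-case theory does not account for this ranking. On a $d$-dimensional domain all three designs have minimax complexity $\tilde\Theta(\epsilon^{-2-d/\nu})$. The hard instance is a nearly constant reward, and a random smooth reward looks nothing like it.

We study the question one reward at a time. An agent that chooses contexts pays for their *average* difficulty. An agent that receives uniform contexts pays for the *hardest* one, because suboptimality is a supremum over contexts. A single random function has a unique nondegenerate maximum, but a family of functions indexed by contexts can contain ties and flat maxima that no small perturbation removes. They occur on a null set of contexts, yet they determine the cost of uniform sampling.

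We give an elimination algorithm that is optimal up to logarithms for every reward under each design (Theorem 4.2). Our main result computes the three exponents for almost every smooth reward (Theorem 4.3). In higher dimensions we determine the largest exponent of the saving within a factor of two for $\nu\le2$ (Theorem 4.4). With enough context dimensions, adapting the actions alone can be almost as slow as not adapting at all.

## 2. Related Work

**Kernelized Dueling Bandits.** The reduction to the Borda function is due to Xu et al. (2020). Mehta et al. (2023) combined it with the context selection of Char et al. (2019) and Li et al. (2023). Without contexts, Kayal et al. (2025) obtain sample complexity $\tilde O(\epsilon^{-2-d/\nu})$, the order of the scalar-feedback lower bound of Scarlett et al. (2017). For almost every smooth reward, our rate with chosen contexts is polynomially smaller than this.

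**Chosen and Sampled Contexts.** Das et al. (2024) show that a maximum-likelihood learner with uniform contexts can fail when its budget is below the number of contexts. Shahverdikondori et al. (2026) and Brunskill et al. (2026) obtain savings that are polynomial in the number of contexts and in the feature dimension, respectively. Our separation is in the exponent of $\epsilon$, holds against every learner, and concerns typical rewards. We know of no earlier result of this kind.

**Instance-Dependent Optimization.** The closest technical work is Wang et al. (2018), who characterize local rates of non-contextual optimization through near-optimal level sets. Our algorithm follows their scheme of elimination with local polynomials. Related instance-dependent bounds appear in Shekhar and Javidi (2022) and Zhao (2026). The gain from estimating differences near a smooth maximum goes back to Polyak and Tsybakov (1990). The gain from sampling near a decision boundary is familiar from active learning (Castro and Nowak, 2008).

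**Singularities of Maxima.** Generic families of maxima were classified by Bryzgalova (1977; 1978), using the theory of Thom, Mather and Arnold (Arnold et al., 1985). We use these normal forms as they stand. The principle that stable singularities govern extreme values also underlies Berry's (1977) work on random waves.

## 3. Problem Setting

Contexts lie in $\mathcal X=\mathbb T^m$ and actions in $\mathcal A=\mathbb T^n$, where $\mathbb T=\mathbb R/\mathbb Z$, $m,n\ge1$ and $d=m+n$. Tori spare us boundary cases. Distances are in the sup norm. A query $(x,a,a')$ returns a Bernoulli variable with mean $\sigma(r(x,a)-r(x,a'))$. We write
$$\Delta(x,a)=\max_b r(x,b)-r(x,a),\qquad \operatorname{SubOpt}(\pi)=\sup_x\Delta(x,\pi(x)).$$

**Assumption 3.1.** The link $\sigma:\mathbb R\to(0,1)$ is smooth with $\sigma'>0$. The agent knows that $\|r\|\le B$ in the RKHS of the periodic Matérn kernel of smoothness $\nu>1$, which is the Sobolev space $H^{\nu+d/2}(\mathbb T^d)$.

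We consider three designs.

- **Chosen (ch).** The agent picks $(x,a,a')$.
- **Uniform contexts (un).** The agent sees a uniformly random $x$ and then picks $(a,a')$.
- **Passive (pa).** The triple is uniformly random.

A learner is *correct* if, for every $r$ with $\|r\|\le B$, it stops and returns $\hat\pi$ with $\operatorname{SubOpt}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$. Let $T_\bullet(r)$ be the infimum, over correct learners in design $\bullet$, of the expected number of rounds on $r$.

Theorems 4.3 and 4.4 evaluate this quantity at a typical smooth reward. The learner must still be correct on the whole Matérn ball, and $B$ is any constant with $B\ge2\|r\|$.

**Assumption 3.2.** The real Fourier coefficients of $r$ are independent centered Gaussians whose variances are positive and decay faster than any power.

The periodic squared-exponential Gaussian process is an example.

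The contextual Borda function is $f_r(x,a)=\int\sigma(r(x,a)-r(x,a'))\,da'$. Since $r$ is bounded and $\sigma'>0$, there is a known constant $L$ with
$$\max_b f_r(x,b)-f_r(x,a)\ \ge\ \Delta(x,a)/L, \tag{1}$$
and $f_r(x,\cdot)$ has the same maximizers as $r(x,\cdot)$.

## 4. Method and Analysis

### 4.1. Estimating Differences of the Borda Function

For dyadic $h\le1/4$, divide $\mathcal X\times\mathcal A$ into *cells* of side $h$. A *column* consists of all cells over one context cube. Let $Q^+$ be the cube of side $3h$ concentric with a cell $Q$.

On $Q$ we make $\lceil\iota h^{-2\nu}\rceil$ queries, with $(x,a)$ uniform in $Q^+$ and $a'$ uniform in $\mathcal A$. Sample means estimate the coefficients of $f_r$ in an orthonormal basis of polynomials of degree at most $\lfloor\nu\rfloor$ on $Q^+$. Call the resulting polynomial $\hat f_Q$.

**Lemma 4.1.** *For a known constant $K$, with probability at least $1-Ce^{-c\iota}$, everywhere on $Q^+$,*
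$$|\hat f_Q-f_r|+h\|\nabla(\hat f_Q-f_r)\|_1\le Kh^\nu/2.$$

Let $\hat G_x(a,b)$ be the resulting estimate of $f_r(x,b)-f_r(x,a)$. If $|a-b|\le h$, both terms use the polynomial of the cell containing $(x,a)$. Otherwise each term uses its own cell. By the lemma, the error is at most $K\rho_h(a,b)$, where $\rho_h$ is the metric
$$\rho_h(a,b)=h^{\nu-1}\min\{h,|a-b|\}.$$
We often use that $\rho_{\theta h}\ge\theta^{\nu-1}\rho_h$ for $\theta\ge1$.

### 4.2. Selecting Contexts and Actions

**Algorithm 1.** Set $\iota=C\log(1/(\epsilon\delta))$. Initially every context is open and every pair $(x,a)$ is a candidate. For $h=1/4,1/8,\dots$:

1. Fit $\hat f_Q$, from fresh queries, on every cell that contains a candidate.
2. If an open context $x$ has a candidate $a$ with $\hat G_x(a,b)+K\rho_h(a,b)\le\epsilon/L$ for all its candidates $b$, set $\hat\pi(x)=a$, close $x$, and delete its candidates.
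3. At each remaining context, delete every $a$ for which some candidate $b$ has $\hat G_x(a,b)>K\rho_h(a,b)$.
4. Stop if no context is open or if $2KLh^\nu\le\epsilon$, completing $\hat\pi$ arbitrarily.

Under uniform contexts, assign each arriving $x$ at random to one of the $3^m$ tripled context cubes containing it. Use it for an unfinished cell of the corresponding column, if there is one. In the passive design, assign $(x,a)$ at random to one of the $3^d$ cubes $Q^+$ containing it. Both rules give samples with the required distribution.

### 4.3. Bounding the Cost of a Fixed Reward

Define the *contested set* at scale $h$ by
$$S_h=\{(x,a):\ \Delta(x,a)+\Delta(x,b)+\epsilon\le\rho_h(a,b)\text{ for some }b\}.$$
We call such a $b$ a *partner* of $a$. Let $N_h$ be the number of cells meeting $S_h$, and let $M_h$ be the largest number of these in one column. With maxima over dyadic $h\le1/4$, put
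$$\mathcal C_{\rm ch}=\max_h\frac{N_h}{h^{2\nu}},\qquad
\mathcal C_{\rm un}=\max_h\frac{M_h}{h^{2\nu+m}},\qquad
\mathcal C_{\rm pa}=\max_h\frac{\mathbf 1\{S_h\ne\emptyset\}}{h^{2\nu+d}}.$$

**Theorem 4.2.** *Let $\|r\|\le B/2$ and $\epsilon,\delta\le1/8$. In each design,*
$$c\,(\mathcal C_\bullet-C)\log\frac1\delta\ \le\ T_\bullet(r)\ \le\ C\,(1+\mathcal C_\bullet)\log\frac1\epsilon\,\log\frac1{\epsilon\delta}.$$
*The constants depend only on $\nu,m,n,B,\sigma$. Algorithm 1 is correct and attains the upper bound.*

At $r=0$ all three quantities have order $\epsilon^{-2-d/\nu}$, which is their largest possible order. The algorithm uses uniform opponents, whereas the lower bound allows any opponents that the design permits. So the Borda reduction loses at most logarithms in $1/\epsilon$.

### 4.4. Bounding the Cost of a Typical Reward

A global maximizer of $r(x,\cdot)$ has *type* $j\ge0$ if, in suitable local action coordinates, $\Delta=t^{2j+2}+v_1^2+\dots+v_{n-1}^2$. Its *order* is $2j$ if it is the only global maximizer at $x$, and $2j+1$ otherwise. Let $k=k(r)$ be the largest order over all contexts.

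Thus $k=0$ means that the optimal policy is smooth. Order 1 is a jump of the policy, and order 2 is a cusp at which a jump closes up.

**Theorem 4.3.** *Suppose that $m\le6$ or $n=1$. Under Assumption 3.2, almost surely $k$ is well defined and at most $m$, and $k=m$ has positive probability. Almost surely $\mathcal C_\bullet\asymp\epsilon^{-\alpha_\bullet}$ as $\epsilon\to0$, with the following exponents. Write $j=\lfloor k/2\rfloor$ and $\beta=\frac{2\nu+m}{2\nu-2}$.*

*(a) If $1<\nu\le2$, then*
$$\alpha_{\rm ch}=2+\frac d\nu-\frac n2,\qquad
\alpha_{\rm un}=\alpha_{\rm ch}+\frac12-\min\Big\{\frac1{2j+2},\frac1{(2j+1)\nu}\Big\},\qquad
\alpha_{\rm pa}=2+\frac d\nu .$$

*(b) If $\nu>2$ and $k\ge1$, then*
$$\alpha_{\rm ch}=\max\Big\{\beta,\ 2+\frac{m-\gamma}\nu\Big\},\qquad
\alpha_{\rm un}=2+\frac{m+1-w}\nu,\qquad
\alpha_{\rm pa}=2+\frac d\nu .$$
*Here $\gamma=1$ if $k=1$, and $\gamma=\min\{1,\frac32(\nu-2)\}$ if $k\ge2$. For odd $k$, $w=1/k$. For even $k$, $w=\max\{\frac1{k+1},\frac{\min\{\nu-2,1\}}k\}$.*

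*(c) If $\nu>2$ and $k=0$, then $\alpha_{\rm ch}=\alpha_{\rm un}=\beta$ and $\alpha_{\rm pa}=\frac{2\nu+d}{2\nu-2}$.*

From seven context dimensions on, a maximum can be flat in several directions. Define
$$\mu=\min\Big\{\frac12,\frac1\nu\Big\},\qquad \alpha_0=2+\frac d\nu-n\mu,\qquad q(\kappa,j)=\binom{\kappa+2j+1}{\kappa}-\kappa-1.$$
Let $\kappa^*$ be the largest integer $\kappa\in[0,n]$ with $q(\kappa,1)\le m$.

**Theorem 4.4.** *Under Assumption 3.2, for all $m$ and $n$:*

*(a) Almost surely $\mathcal C_{\rm ch}\lesssim\epsilon^{-\alpha_0}$, with a matching lower bound if $\nu\le2$, and $\mathcal C_{\rm un}\lesssim\epsilon^{-\alpha_0-\kappa^*\mu}$.*

*(b) If $1\le\kappa\le n$, $j\ge1$, $2j+2\ge\nu$ and $q(\kappa,j)\le m$, then with positive probability*
$$\mathcal C_{\rm un}\gtrsim\epsilon^{-\alpha_0-\kappa\left(\mu-\frac1{2j+2}\right)}.$$

**Proof Sketch.** A bump of width $h$ and height about $h^\nu$ near a contested pair can change the correct answer. This gives the lower bound in Theorem 4.2. Conversely, Algorithm 1 keeps only contested pairs.

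For a typical reward, near-optimal pairs lie close to the $m$-dimensional manifold $\{\nabla_ar=0\}$, which controls $N_h$. Near a maximum of type $j$, moving the context by $h$ can move the optimal action by $h^{1/(2j+1)}$. This inflates one column, and hence $M_h$. When $\nu>2$ we also show that pairs contested at fine scales lie close to a tie or a cusp. Full proofs are in the appendices.

**Concrete Performance Bounds.** Choosing contexts saves a factor $\epsilon^{-(\alpha_{\rm un}-\alpha_{\rm ch})}$, up to logarithms. Theorem 4.3 gives these values of $\alpha_{\rm un}-\alpha_{\rm ch}$:

| order $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\nu=3/2$ | 0 | 0 | 5/18 | 5/18 | 11/30 | 11/30 | 17/42 |
| $\nu=5/2$ | 0 | 2/5 | 17/30 | 17/30 | 31/50 | 31/50 | 9/14 |
| $\nu\ge3$ | 0 | $1/\nu$ | $3/(2\nu)$ | $5/(3\nu)$ | $7/(4\nu)$ | $9/(5\nu)$ | $11/(6\nu)$ |

For $\nu\le2$, Theorem 4.4 places the largest exponent of the saving between $\kappa^*/4$ and $\kappa^*/2$. For $m\ge2$ we have $\kappa^*\asymp\min\{n,m^{1/3}\}$.

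For any $\nu$, take $\kappa=n$ and $j$ large. Once $m\ge q(n,j)$, uniform contexts come within $n/(2j+2)$ of the minimax exponent $2+d/\nu$ with positive probability. Chosen contexts almost surely stay at least $n\mu$ below it.

## 5. Relation to Experiments

We report no new experiments. The benchmark of Mehta et al. (2023) has $m=n=1$, and they do not state $\nu$. For $\nu=5/2$ and an optimal policy with a jump, our three exponents are $2$, $12/5$ and $14/5$. For $\nu=3/2$ they are $17/6$, $17/6$ and $10/3$, and a polynomial saving from choosing contexts first appears at $m=2$. These exponents describe optimal learners as $\epsilon\to0$, so the comparison with their finite runs is only qualitative.

## 6. Conclusion and Future Work

For a typical reward, the value of choosing contexts is determined by the singularities of the optimal policy. The exact exponents remain open when $m\ge7$ and $n\ge2$. Domains with boundary add further singularities, which we have not treated. We have also not addressed computation, or whether the acquisition rule of Borda-AE attains these rates.

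## References

- Arnold, Gusein-Zade, Varchenko (1985). *Singularities of Differentiable Maps*, Vol. I.
- Bahouri, Chemin, Danchin (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*.
- Berry (1977). Focusing and twinkling: critical exponents from catastrophes in non-Gaussian random short waves. *J. Phys. A*.
- Brunskill, Karmarkar, Li (2026). Active learning for stochastic contextual linear bandits. arXiv:2605.24803.
- Bryzgalova (1977). Singularities of the maximum of a parametrically dependent function. *Funct. Anal. Appl.* 11.
- Bryzgalova (1978). Maximum functions of a family of functions depending on parameters. *Funct. Anal. Appl.* 12.
- Castro, Nowak (2008). Minimax bounds for active learning. *IEEE Trans. Inf. Theory*.
- Char et al. (2019). Offline contextual Bayesian optimization. NeurIPS.
- Das, Chakraborty, Pacchiano, Ray Chowdhury (2024). Active preference optimization for sample efficient RLHF. arXiv:2402.10500.
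- van den Dries (1998). *Tame Topology and O-minimal Structures*.
- Kaufmann, Cappé, Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Kayal, Vakili, Toni, Shiu, Bernacchia (2025). Bayesian optimization from human feedback: near-optimal regret bounds. ICML.
- Li et al. (2023). Near-optimal policy identification in active reinforcement learning. ICLR.
- Mehta, Neopane, Das, Lin, Schneider, Neiswanger (2023). Kernelized offline contextual dueling bandits. arXiv:2307.11288.
- Polyak, Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*
- Scarlett, Bogunovic, Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. COLT.
- Shahverdikondori, Etesami, Kiyavash (2026). Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.
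- Shekhar, Javidi (2022). Instance dependent regret analysis of kernelized bandits. ICML.
- Wang, Balakrishnan, Singh (2018). Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.
- Xu, Joshi, Singh, Dubrawski (2020). Zeroth order non-convex optimization with dueling-choice bandits. UAI.
- Zhao (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

## A. Proof of Theorem 4.2

**Proof of Lemma 4.1.** We use Moser's estimate: for $s>0$ and smooth $\sigma$,
$$\|\sigma(u)\|_{H^s}\le C(\|u\|_\infty)\,(1+\|u\|_{H^s}).$$
See Bahouri et al. (2011, Chapter 2); the periodic case follows by localization. Apply it to $u=r(x,a)-r(x,a')$ on $\mathbb T^{m+2n}$. Averaging over $a'$ is an orthogonal projection, so $\|f_r\|\le C$.

Split the Fourier series of $f_r$ at frequency $1/h$. By Cauchy–Schwarz, the high part is $O(h^\nu)$ and its gradient is $O(h^{\nu-1})$. The derivatives of order $i=\lfloor\nu\rfloor+1$ of the low part are $O(h^{\nu-i})$. Hence a Taylor polynomial $p$ of the low part satisfies
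$$|f_r-p|+h\|\nabla(f_r-p)\|_1\le Ch^\nu\quad\text{on }Q^+.$$

The basis polynomials, orthonormal for the uniform law on $Q^+$, are $O(1)$ with gradients $O(1/h)$. The coefficients of $f_r$ and $p$ differ by $O(h^\nu)$. By Hoeffding's inequality each estimated coefficient is accurate to $h^\nu$ with probability $1-2e^{-c\iota}$. The lemma follows. ∎

**Upper bound.** The algorithm fits $O(\epsilon^{-d/\nu})$ cells in total. With our choice of $\iota$, all fits satisfy Lemma 4.1 except with probability $\delta\epsilon^{2+d/\nu}$. Work on this event and drop $x$ from the notation.

Step 3 never deletes a maximizer $a^*$. Taking $b=a^*$ in step 2 and using (1), every closed context receives an $\epsilon$-optimal action.

If $x$ stays open, the test in step 2 fails for $a^*$. So some candidate $b$ satisfies
$$\Delta(b)+\epsilon<2KL\,R,\qquad R:=\rho_h(a^*,b).$$
This is impossible once $2KLh^\nu\le\epsilon$, so the algorithm is correct.

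Every $a$ that survives step 3 has $\Delta(a)\le2KL\rho_h(a,a^*)$. There are two cases.

- If $\rho_h(a,a^*)\ge R/2$, then $\Delta(a)+\Delta(a^*)+\epsilon\le6KL\rho_h(a,a^*)$.
- Otherwise $\rho_h(a,b)>R/2$, and $\Delta(a)+\Delta(b)+\epsilon\le3KLR\le6KL\rho_h(a,b)$.

So all survivors lie in $S_{\theta h}$, where $\theta$ is a power of two with $\theta^{\nu-1}\ge6KL$. Apart from $O(1)$ initial phases, the next phase therefore fits $O(N_{\theta h})$ cells, with $O(M_{\theta h})$ in any column.

With chosen contexts that phase costs $O(\iota h^{-2\nu}N_{\theta h})$. With uniform contexts each column receives a sample with probability $\asymp h^m$ per round. A Chernoff bound and a union bound over columns give expected duration $O(\iota h^{-2\nu-m}M_{\theta h})$. In the passive design the same argument gives $O(\iota h^{-2\nu-d})$, and the phase occurs only if $S_{\theta h}\neq\emptyset$.

There are $O(\log(1/\epsilon))$ phases. Whatever the past, the expected duration of a phase is $O(\iota\epsilon^{-2-d/\nu})$, so the failure event contributes $O(\iota)$ per phase. This proves the upper bound.

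**Lower bound.** Let $(x,a)\in S_h$ have partner $b$. Put $\bar h=\theta h$ for a large constant $\theta$. We may assume $\bar h\le1/4$, since coarser scales contribute $O(1)$ to $\mathcal C_\bullet$.

Let $\chi$ be smooth, equal to 1 on $\{|z|\le1/2\}$, and supported in $\{|z|<1\}$. Put $z^*=(0,b-a)/\bar h$. If $|z^*|>1/2$, take $\psi(z)=\chi(2z)$. Otherwise take $\psi(z)=\pm z_i\chi(z)$, where $i$ indexes a largest coordinate of $z^*$. With the appropriate sign, $\psi(0)-\psi(z^*)\ge\min\{1,|z^*|\}$ in both cases. Set
$$g=c_0\bar h^\nu\,\psi\big((\cdot-(x,a))/\bar h\big).$$
By scaling, $\|g\|\le B/2$ for a small constant $c_0$. For $\theta$ large,
$$g(x,a)-g(x,b)\ge c_0\rho_{\bar h}(a,b)>2\rho_h(a,b).$$

Suppose one action were $\epsilon$-optimal at $x$ for both $r+g$ and $r-g$. Compare it with $a$ under $r+g$ and with $b$ under $r-g$, and add the two inequalities. This gives
$$g(x,a)-g(x,b)\le\Delta(x,a)+\Delta(x,b)+2\epsilon\le2\rho_h(a,b),$$
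a contradiction. So for one of the two signs, the event that $\hat\pi(x)$ is not $\epsilon$-optimal for $r\pm g$ has probability at least $1/2$ under $r$. It has probability at most $\delta$ under $r\pm g$.

Say that a query *touches* $g$ if one of its two context–action pairs lies in the support of $g$. Such a query has KL divergence $O(h^{2\nu})$ between the two models, and all other queries have none. By the chain rule and data processing at the stopping time (as in Kaufmann et al., 2016),
$$\mathbb E_r[\#\text{queries touching }g]\ \ge\ c\,h^{-2\nu}\,\mathrm{kl}(\tfrac12,\delta)\ \ge\ c'h^{-2\nu}\log(1/\delta).$$

Choose one such $g$ for each cell meeting $S_h$. A query touches $O(1)$ of them, so summing gives the bound for chosen contexts.

For uniform contexts, sum over one column only. A round can touch these bumps only if its context lies in a fixed set of measure $O(h^m)$. Wald's identity gives the bound. For the passive design, use a single bump, which each round touches with probability $O(h^d)$. ∎

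## B. Typical Rewards and the Proof of Theorem 4.4

From now on constants may depend on $r$, and $\epsilon$ and $h$ are small. Scales bounded away from zero contribute $O(1)$. Put $h_1=\epsilon^{1/\nu}$ and note that $S_h=\emptyset$ for $h<h_1$. We use three elementary facts.

**(F1)** A nonnegative $C^2$ function satisfies $|\nabla\Delta|\lesssim\sqrt\Delta$. Hence $|\nabla_ar|\lesssim h^{\nu/2}$ on $S_h$.

**(F2)** If $F$ is a submersion near a compact subset of $\mathbb R^D$, the part of that set where $|F_i|\le\eta_i$ for all $i$ meets $O(h^{-D}\prod_i(\eta_i+h))$ cells. Smooth coordinate changes that preserve contexts as fibres alter cell and column counts only by constant factors.

**(F3)** If $\Delta(x,a)+\Delta(x,b)\lesssim h_1^\nu$ and $|a-b|\gtrsim h_1$, then $(x,a)\in S_h$ for a dyadic $h\asymp h_1$ depending only on the implied constants. This follows from the scaling of $\rho_h$. We call such pairs *finely contested*.

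Trigonometric polynomials of sufficiently high degree interpolate arbitrary jets of a fixed order at a fixed number of distinct points. Condition on the higher Fourier coefficients of $r$. The parametric transversality theorem then shows that each multijet map of $r$ is almost surely transverse to any prescribed countable family of submanifolds. The law of $r$ also gives positive mass to every nonempty open subset of each space $C^i$.

**Lemma B.1.** *Almost surely, $0$ is a regular value of $\nabla_ar:\mathbb T^d\to\mathbb R^n$, and at every global maximizer the action Hessian has corank at most $\kappa^*$.*

*Proof.* The first claim is transversality. At a maximizer, the gradient vanishes and the cubic Taylor term vanishes on the kernel of the Hessian. For corank $\kappa$ these conditions define a submanifold of action jets of codimension
$$n+\binom{\kappa+1}2+\binom{\kappa+2}3=n+q(\kappa,1).$$
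It is avoided when this exceeds $d$. ∎

**Lemma B.2.** *Let $1\le\kappa\le n$, $j\ge0$ and $q=q(\kappa,j)\le m$. With positive probability, some context has a global maximizer near which $\Delta\asymp|u|^{2j+2}+|v|^2$, in local action coordinates $(u,v)\in\mathbb R^\kappa\times\mathbb R^{n-\kappa}$. If $q+1\le m$, we may also require a second global maximizer at that context.*

*Proof.* Let $\Phi(u)=\|u\|_2^{2j+2}$. Choose $\phi_1,\dots,\phi_q$ that complete $\partial_1\Phi,\dots,\partial_\kappa\Phi$ to a basis of the polynomials of degree at most $2j+1$ with no constant term. Take a smooth $r_0$ with $r_0(0,a)<0$ for $a\ne0$ that equals
$$-\Phi(u)-\|v\|_2^2+\sum_{i\le q}x_i\phi_i(u)$$
near the origin.

For $r$ close to $r_0$ in $C^{2j+4}$, let $F(x,u)$ be the local maximum of $r$ over $v$. Set the remaining context coordinates to zero. Map $(x_1,\dots,x_q,u)$ to the Taylor coefficients of $F(x,\cdot)$ at $u$ of orders $1,\dots,2j+1$. For $r_0$ this map vanishes at the origin and has an invertible derivative there. So for $r$ it has a zero nearby.

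At that zero the Taylor term of order $2j+2$ is close to $-\Phi$, and the remainder is uniformly bounded. The point is therefore the strict maximizer on a fixed neighborhood, and hence globally. Centering $u$ there and $v$ at its optimal value gives the coordinates.

For the last claim, give $r_0$ a second nondegenerate peak of height $x_{q+1}$. Add the unknown $x_{q+1}$ and the equation that the two heights agree. The derivative is still invertible. ∎

**Proof of Theorem 4.4.** (a) By (F1), (F2) and Lemma B.1,
$$N_h\lesssim h^{-d+n\nu\mu}. \tag{2}$$
Multiplying by $h^{-2\nu}$ and using $h\ge h_1$ gives $\mathcal C_{\rm ch}\lesssim\epsilon^{-\alpha_0}$.

If $\nu\le2$, consider at each context the ball of radius $h_1^{\nu/2}\ge h_1$ around a maximizer. All its points are finely contested. So (2) is attained at $h\asymp h_1$.

Near a maximizer of corank $\kappa$, some $n-\kappa$ action coordinates $v$ have a nonsingular Hessian. By (F1), on $S_h$ they lie within $O(h^{\nu/2})$ of a smooth function of the other variables. Compactness gives $M_h\lesssim h^{-n+(n-\kappa^*)\nu\mu}$, and the bound on $\mathcal C_{\rm un}$ follows.

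(b) At the context from Lemma B.2, consider the box $|u|\le h_1^{\nu/(2j+2)}$, $|v|\le h_1^{\nu/2}$. On it $\Delta\lesssim h_1^\nu$, and its $u$-width is at least $h_1$. So all its points are finely contested. For some $h\asymp h_1$ we get
$$M_h\gtrsim h^{-n+\kappa\nu/(2j+2)+(n-\kappa)\nu\mu},$$
which gives the claim. ∎

## C. Proof of Theorem 4.3

### C.1. Normal form

For type $j$ and $y\in\mathbb R^{2j}$, write
$$P_y(t)=t^{2j+2}+\sum_{i=1}^{2j}y_it^i,\qquad p_y=P_y-\min_{\mathbb R}P_y.$$

**Lemma C.1** (the classical normal form). *Almost surely, every context $x_0$ has finitely many global maximizers, of finite types $j_1,\dots,j_J$. Near the $l$-th there are smooth action coordinates $(t,v)$, depending smoothly on $x$, in which*
$$r=c_l(x)-P_{y^l(x)}(t)-\|v\|_2^2 .$$
*The functions $y^l_i$, together with $c_l-c_1$ for $l\ge2$, vanish at $x_0$ and form part of a coordinate system on $\mathcal X$.*

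*Proof.* Since $q(2,1)=7$, Lemma B.1 gives corank at most one. The parametric Morse lemma splits off $v$ and leaves functions $F_l(x,t)$ of one action variable.

Suppose $J$ critical points have equal values, and the first $i_l$ derivatives of $F_l$ in $t$ vanish. Multijet transversality says that these $\sum_li_l+J-1$ equations in $(x,t_1,\dots,t_J)$ have independent differentials. Hence $\sum_l(i_l-1)+J-1\le m$. So $J$ and the types are finite, and at a maximum we may take $i_l=2j_l+1$.

The versality theorem (Arnold et al., 1985, §8) states that every smooth unfolding of $t^{2j+2}$ equals $P_{y(x)}(t)$ plus a function of $x$, after a change of $t$ depending smoothly on $x$. This gives the stated form. In these coordinates the independent differentials are, up to nonzero factors, $dy_i^l$, $dt_l$ and $d(c_l-c_1)$. ∎

In particular $k\le m$. Lemma B.2 with $\kappa=1$, for which $q=2j$, shows that $k=m$ has positive probability.

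Cover $\mathcal X$ by finitely many small neighborhoods of base points $x_0$. For small $h$, every contested pair and each of its partners lies in one of the corresponding charts. With $V_l=c_l-\min P_{y^l}$, in chart $l$ we have
$$\Delta=\big(\max_{l'}V_{l'}-V_l\big)+p_y(t)+\|v\|_2^2 . \tag{3}$$
So on $S_h$ we have $p_y(t)\le h^\nu$ and $|v|\le h^{\nu/2}$.

### C.2. Three lemmas on polynomials

Square brackets denote divided differences. In these lemmas $j$ is the type of the chart.

**Lemma C.2.** *Fix $y^0$. The points $t$ such that $p_y(t)\le h^\nu$ for some $y=y^0+O(h)$ are covered by $O(1)$ intervals of length $O(h^{w_j})$, where $w_j=\min\{\frac\nu{2j+2},\frac1{2j+1}\}$.*

*Proof.* Since $p_y$ is monic and nonnegative, the component of $\{p_y\le h^\nu\}$ containing $t$ has length $O(h^{\nu/(2j+2)})$. It contains a critical point $t'$ of $P_y$. Then $P'_{y^0}(t')=O(h)$, so $t'$ is within $O(h^{1/(2j+1)})$ of one of the complex roots of $P'_{y^0}$. ∎

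**Lemma C.3.** *Let $\nu>2$, and suppose $\lambda:=h^{2\nu-2}/\epsilon$ is below a small constant. Let a point of $S_h$ and its partner lie in the same chart, with first coordinates $t$ and $s$. Then $j\ge1$, and $P=P_y$ satisfies one of the following:*

*(flat) $P'(t)=O(h)$, $P''(t)=O(\lambda)$ and $P'''(t)=O(\sqrt\lambda)$;*

*(tie) $P[t,t]$, $P[t,t,s]$ and $P[t,t,s,s]$ are all $O(h)$.*

*Proof.* Write $p=p_y$, $D=|t-s|$ and $e_0=\min\{h,D\}$. Let $v,v'$ be the other coordinates of the two actions. By the AM–GM inequality,
$$\rho_h(a,b)\le Ch^{\nu-1}e_0+\|v\|_2^2+\|v'\|_2^2+C\lambda\epsilon .$$
By (3), for small $\lambda$ we get $p(t)+p(s)+\epsilon/2\le Ch^{\nu-1}e_0$. Thus $D>0$ and $h^{\nu-1}e_0\gtrsim\epsilon$. Consequently
$$\eta:=p(t)+p(s)\lesssim (h^{\nu-1}e_0)^2/\epsilon=\lambda e_0^2 .$$
For $j=0$ this contradicts $t^2+s^2\ge D^2/2$.

Let $\Gamma=|p'(t)|+|p'(s)|$. By the definition of divided differences,
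$$|p[t,t,s]|\lesssim\frac\Gamma D+\frac\eta{D^2},\qquad |p[t,t,s,s]|\lesssim\frac\Gamma{D^2}+\frac\eta{D^3}. \tag{4}$$
Newton's interpolation formula at the nodes $t,t,s,s$ gives, for $0<e\le D$,
$$p(t\pm e)=p(t)\pm ep'(t)+O\big(e^2(\Gamma/D+\eta/D^2+D^2)\big). \tag{5}$$
The left side is nonnegative, which bounds $|p'(t)|$. Add the same bound at $s$. When $e\le c_1D$ for a small constant $c_1$, the term in $\Gamma$ can be absorbed, leaving
$$\Gamma\lesssim\eta/e+eD^2 .$$

Suppose $D\ge\sqrt\lambda$. Take $e=c_1e_0\sqrt\lambda/D$. Then $\Gamma\lesssim\sqrt\lambda\,e_0D\le hD^2$, and also $\eta\lesssim hD^3$. By (4) we are in the tie case.

Suppose $D<\sqrt\lambda$. Take $e=c_1D$. Then $\Gamma\lesssim\lambda D$, and letting $e\to0$ in (5) gives $p''(t)=O(\lambda)$. Also $p(t)=O(\lambda^2)$ and $p'(t)=O(\lambda^{3/2})$. Taylor's formula and $p(t\pm\sqrt\lambda)\ge0$ now give $p'''(t)=O(\sqrt\lambda)$. Finally $p(t)\le h^2$ gives $p'(t)=O(h)$, as in (F1). This is the flat case. ∎

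**Lemma C.4.** *Let $P$ be monic of degree $2j+2$, with $j\ge1$. The points $t$ for which some $s$ satisfies $|P[t,t,s]|\le\eta$ and $|P[t,s,s]|\le\eta$ are covered by $O(1)$ intervals of length $O(\eta^{1/(2j)})$. The constants depend only on $j$.*

*Proof.* We use semialgebraic choice and uniform $C^1$ cell decomposition (van den Dries, 1998). They show that the set is a union of $O(1)$ points and open intervals, on each of which a witness $s(t)$ can be chosen $C^1$ and monotone. Let $I$ be a compact subinterval of one of these, and let $D$ be the diameter of $I\cup s(I)$.

We have
$$\frac d{dt}P[t,s(t)]=P[t,t,s]+P[t,s,s]\,s'(t),$$
so $P[t,s(t)]$ varies by at most $2\eta D$ on $I$. Both $P'(t)$ and $P'(s(t))$ are within $\eta D$ of $P[t,s(t)]$. Hence $P'$ is within $3\eta D$ of a constant on $I\cup s(I)$.

Take $2j+1$ equally spaced nodes spanning the middle third of $I$. Add an extreme point of $I\cup s(I)$ at distance at least $D/3$ from them. The divided difference of $P'$ at these $2j+2$ nodes is its leading coefficient, $2j+2$. By Lagrange's formula, applied to $P'$ minus the constant, it is also $O\big(\eta D/(|I|^{2j}D)\big)$. So $|I|^{2j}\lesssim\eta$. ∎

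### C.3. Counting contested cells

Now let $j=\lfloor k/2\rfloor$, the largest type that occurs. Lemma C.2 and the bound on $v$ give
$$M_h\lesssim h^{-n+(n-1)\nu\mu+w_j}. \tag{6}$$

For lower bounds we use the following family of contexts. Start at a base point with a maximizer of order $k$, in chart 1. Set $y^1=(y_1,0,\dots,0)$ with $|y_1|\le h_1$, and set all other $y^l$ to zero. Choose the coordinates $c_l-c_1$ so that all $V_l$ are equal. These contexts lie in $O(1)$ columns at scale $h_1$, and $\Delta=p_y(t)+\|v\|_2^2$ in chart 1. When $j\ge1$, the minimizers of $p_y$ fill an interval of length $\asymp h_1^{1/(2j+1)}$ around zero. Call this family $\mathcal F$.

**Part (a).** Theorem 4.4 gives $\alpha_{\rm ch}$. Its proof exhibits finely contested pairs, which gives $\alpha_{\rm pa}$.

Since $\nu\le2$, every pair with $\Delta\lesssim h_1^\nu$ is finely contested: by (F1), any action at distance $h_1$ serves as a partner. In $\mathcal F$ this includes the minimizers just described and, at $y_1=0$, the interval $|t|\le h_1^{\nu/(2j+2)}$. Each may be combined with any $|v|\le h_1^{\nu/2}$. So (6) is attained at $h\asymp h_1$, which gives $\alpha_{\rm un}$.

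In the rest of the proof $\nu>2$. Then $v=O(h)$ on $S_h$, and (2) reads $N_h\lesssim h^{-m}$. Put $h_0=\epsilon^{1/(2\nu-2)}$, the scale at which $\lambda=1$. At $h=h_1$ we have $\lambda=h_1^{\nu-2}$.

**Part (c).** Let $a$ be a maximizer at any context and let $|a-b|=\sqrt\epsilon\le h_0$. Then $\Delta(x,b)+\epsilon\lesssim\epsilon=\rho_{h_0}(a,b)$. So for some $h\asymp h_0$ every column meets $S_h$. For every $k$ this gives
$$\mathcal C_{\rm un}\ge\mathcal C_{\rm ch}\gtrsim\epsilon^{-\beta},\qquad \mathcal C_{\rm pa}\gtrsim h_0^{-2\nu-d}. \tag{7}$$
If $k=0$, each base point has a single chart, of type 0. Lemma C.3 shows that $S_h=\emptyset$ for $h\le ch_0$, and (6) gives $M_h=O(1)$. So (7) is tight.

**Part (b), upper bound for chosen contexts.** Scales $h\ge ch_0$ contribute $O(\epsilon^{-\beta})$. At finer scales there are three kinds of contested pairs.

*The partner is in another chart $l'$.* By (3), $|V_l-V_{l'}|\le h$. This confines the coordinate $c_l-c_{l'}$ to within $h$ of a Lipschitz function of $y^l$ and $y^{l'}$. Also $P'_y(t)=O(h)$, which confines $y_1$, or $t$ in a chart of type 0, to within $O(h)$ of a smooth function of the other variables. These pairs meet $O(h^{1-m})$ cells.

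*The tie case.* The map $(x,t,s)\mapsto(P[t,t],P[t,t,s],P[t,t,s,s])$ is a submersion. Its Jacobian is triangular and invertible in $(y_1,y_2,y_3)$ for type at least 2, and in $(y_1,y_2,s)$ for type 1. By (F2) and projection, these pairs meet $O(h^{1-m})$ cells.

*The flat case.* This requires $k\ge2$. The map $(x,t)\mapsto(P',P'',P''')$ is likewise a submersion, with $t$ in place of $s$ for type 1. By (F2) these pairs meet $O(h^{-m}(\lambda^{3/2}+h))$ cells.

Therefore
$$h^{-2\nu}N_h\lesssim h^{-2\nu-m}\big(h+\mathbf 1\{k\ge2\}\lambda^{3/2}\big).$$
Each term is a monomial in $h$, so it is largest at an endpoint of $[h_1,ch_0]$. The two endpoints give the two terms in $\alpha_{\rm ch}$.

**Part (b), lower bound for chosen contexts.** The term $\beta$ comes from (7).

Some context has two global maximizers. For odd $k$ this holds by definition. For even $k$, take $y=(0,y_2,0,\dots)$ with small $y_2<0$ at a maximizer of order $k$. Apply Lemma C.1 at such a context. The set where $V_1=V_2=\max_lV_l$ contains a piece of a Lipschitz hypersurface. Along it the maximizers are finely contested, so $N_h\gtrsim h^{1-m}$ for some $h\asymp h_1$. This also gives $\alpha_{\rm pa}$.

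It remains to treat $k\ge2$ and $\nu<8/3$. Some context has a unique maximizer of type 1. To find it, start at a maximizer of type $j$, lower the other $c_l$, and, if $j\ge2$, take $P_y=t^{2j+2}+y_4t^4$ with small $y_4>0$.

Apply Lemma C.1 there, so that $P_y=t^4+y_2t^2+y_1t$. With $\lambda=h_1^{\nu-2}$, take
$$0\le y_2\le\lambda,\qquad |t|\le\sqrt\lambda,\qquad y_1=-4t^3-2y_2t,$$
and let the other $m-2$ context coordinates vary freely. By convexity $t$ is the minimizer, and $p_y(t+h_1)\lesssim\lambda h_1^2=h_1^\nu$. These pairs are finely contested and meet $\gtrsim h_1^{-m}\lambda^{3/2}$ cells, as required.

**Part (b), uniform contexts with $k$ odd.** Here $w_j=1/k$, so (6) gives $M_h\lesssim h^{-1+1/k}$. In $\mathcal F$ every minimizer in chart 1 is tied with a maximizer in another chart, and so is finely contested. Hence this bound is attained at $h\asymp h_1$.

**Part (b), uniform contexts with $k=2j$ even.** Charts of type below $j$ contribute $O(h^{-1+1/(k-1)})$ cells to a column, by Lemma C.2. A chart of type $j$ is the only chart at its base point, so Lemma C.3 applies in it when $\lambda$ is small. Within one column, $y=y^0+O(h)$.

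In the flat case $P''_{y^0}(t)=O(\lambda+h)$. Since $P''_{y^0}$ has degree $k$, this confines $t$ to $O(1)$ intervals of length $O((\lambda+h)^{1/k})$.

In the tie case, use the identity $P[t,s,s]=P[t,t,s]+(s-t)P[t,t,s,s]$. Lemma C.4, applied to $P_{y^0}$, confines $t$ to $O(1)$ intervals of length $O(h^{1/k})$.

Combining these with (6),
$$M_h\lesssim h^{-1}\Big(h^{1/(k-1)}+\min\big\{h^{1/(k+1)},\ \lambda^{1/k}+h^{1/k}\big\}\Big).$$
When $\lambda$ is not small this follows from (6) alone. After multiplication by $h^{-2\nu-m}$, every monomial here decreases in $h$. The maximum is therefore at $h_1$, where it has order $h_1^{-2\nu-m-1+w}$.

For the matching lower bound, work at a maximizer of order $k$.

- If $\nu\ge3$, take $y=(0,y_2,0,\dots)$ with $-h_1\le y_2<0$. The minimizers $\pm t$ are tied, and every $t\in[h_1,ch_1^{1/k}]$ occurs.
- If $2<\nu<3$, use the contexts of $\mathcal F$ whose minimizer satisfies $|t|\le ch_1^w$. All such $t$ occur because $w\ge1/(k+1)$. Moreover $p_y(t+h_1)\lesssim h_1^{kw+2}\le h_1^\nu$, because $kw\ge\nu-2$.

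In both cases, $O(1)$ columns contain finely contested pairs whose $t$-coordinates fill an interval of length $\gtrsim h_1^w$. So $M_h\gtrsim h^{-1+w}$ for some $h\asymp h_1$, which completes the proof. ∎
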